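# Factual recall with chains of thought: sharp capacity of autoregressive linear associative memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models can generate intermediate tokens before they answer, whereas the known sharp limits on factual storage concern answers given in one step. We ask whether intermediate tokens let the same weights hold more facts, even when the facts are random and there is nothing to reason about. A $d\times d$ linear associative memory with Gaussian embeddings stores $p$ facts in one step up to the load $\alpha=p\log p/d^2=1/2$. We run this memory autoregressively for at most $T$ steps and constrain only its final answer. First, we prove that for every fixed $T$ its capacity is exactly the root $\alpha_c(T)\ge 1/2$ of
$$2\alpha-\log(2\alpha)=1+\log T .$$
One intermediate token multiplies the capacity by $2.68$, and the capacity per weight grows without bound, as $\frac12\log T$. Second, we derive the impossibility half from a counting theorem for the labellings that a linear memory can realise. Third, when the context retains the prompt, we give a one-pass polynomial-time algorithm that also attains the rate $\frac12\log T$, by assigning longer chains to later facts.

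## 1 Introduction

A language model that is asked a factual question need not answer at once. Gekhman et al. (2026) find that generating intermediate tokens improves recall even on single-hop questions, which call for no evident reasoning. Such tokens may help a model to reach knowledge that is already in its weights. We ask a more basic question: can a fixed number of weights *hold* more facts if the model may generate tokens before answering?

We answer this question exactly for the linear associative memory of Cabannes et al. (2024) and Nichani et al. (2024). This model maps an input embedding $e\in\mathbb R^d$ to the token $\arg\max_\rho u_\rho^\top We$. The embeddings are random and frozen, and only $W\in\mathbb R^{d\times d}$ is learnt. Giorlandino, Goldt and Maillard (2026) and Barnfield et al. (2026) determined its capacity: $p$ facts can be stored if $p\log p/d^2$ tends to a limit below $1/2$, and cannot if the limit is above $1/2$. Each fact carries $\log p$ nats, so the memory holds half a nat per weight.

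We feed the output of this memory back as its next input, until it emits an answer. At first sight this should hurt, since a fact stored through a chain of $T$ links imposes $T$ associations on the same matrix. However, the intermediate tokens may be chosen freely.

**Our main contribution** is to show that this freedom outweighs the extra constraints, and to determine by exactly how much:

1. **Sharp capacity for every chain length.** We prove matching achievability and impossibility bounds, over all real matrices and with a shared output vocabulary (Theorem 1). The threshold is the same whether the memory sees only the last token or the whole string.
2. **A counting theorem.** A linear memory realises only $e^{O(d^2)}$ labellings of $O(p)$ Gaussian inputs, and we bound the constant in the exponent precisely enough to locate the threshold (Theorem 2).
3. **Efficient storage.** When the context retains the prompt, an online algorithm reaches a fraction of the capacity that tends to one as $T$ grows (Theorem 3).

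### Further related work

**Storage capacity of associative memories.** Giorlandino et al. (2026) derive the threshold $1/2$ and its rank-constrained version through a decoupled model, in which every input has its own competing outputs. Barnfield et al. (2026) prove the full-rank threshold for shared outputs. Lee, Iman and Ahn (2026) do so under a rank constraint, and find the best fraction of facts recalled above the threshold. All three works concern one-step recall.

**Chains of thought.** Joshi et al. (2025) bound the end-to-end VC dimension of a $T$-step generator by $O(\log T)$ times its Littlestone dimension. Doron-Arad, Mehalel and Mossel (2026) construct classes in which such logarithmic growth occurs. These results concern orders of growth on worst-case inputs. Ravfogel et al. (2026) show that intermediate tokens help in multi-hop recall, where they represent steps of a given composition. Our facts have no such structure.

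**Counting realisable labellings.** Capacity bounds by counting go back to Cover (1965) and, for hidden representations, to Mitchison and Durbin (1989). For linear argmax memories, counting sign patterns gives $e^{O(d^2\log p)}$ labellings (Zucchet, Lee and Linderman, 2026; Guo et al., 2026). This is too weak to exclude any finite value of $p\log p/d^2$.

## 2 An autoregressive variant of associative memory

Fix an integer $T\ge1$. There are $p$ *prompts* $\mu\in[p]$ and a vocabulary $\mathcal V$ of $V=Tp$ tokens, of which $p$ are *answers* and $(T-1)p$ are *thoughts*. The facts are a bijection $f^*$ from prompts to answers.

**Contexts.** A *string* is a prompt followed by zero or more thoughts. A *context rule* is a map $\mathrm{ctx}$ on strings such that

- $\mathrm{ctx}(s)$ determines the last symbol of $s$;
- $\mathrm{ctx}(s)=\mathrm{ctx}(s')$ implies $\mathrm{ctx}(s,z)=\mathrm{ctx}(s',z)$ for every thought $z$.

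Examples are the last symbol, the last $k$ symbols, the pair (prompt, last symbol), and the whole string. The last two examples *retain the prompt*, in the sense that the context determines it.

**Embeddings.** Each context has an input embedding $e$, and each token $\rho$ has an output embedding $u_\rho$. All embeddings are independent $\mathcal N(0,I_d)$ vectors, drawn independently of $f^*$. We write $E$ and $U$ for the two tables. They hold no information about the facts, and the $d^2$ entries of $W$ are the only trainable parameters.

**Storage problem.** From the prompt $\mu$, the matrix $W$ generates
$$z_{t+1}=\arg\max_{\rho\in\mathcal V}\;u_\rho^\top W e_{\mathrm{ctx}(\mu,z_1,\dots,z_t)},\qquad t=0,1,\dots$$
Generation stops at the first answer, and a tie counts as a failure. We call $W$ a *solution* if, for every $\mu$, generation stops at $f^*(\mu)$ within $T$ steps. We work in the limit
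$$d,p\to\infty,\qquad \frac{p\log p}{d^2}\to\alpha\in(0,\infty),\qquad T\text{ fixed}.\tag{1}$$
For $T=1$ this is the original problem of Giorlandino et al. (2026). Under the last-symbol rule it is their memory applied repeatedly, with one input embedding per symbol.

## 3 Mechanistic insights into storage with intermediate tokens

This section is heuristic and is not used in the proofs. Write $L=\log p$ and $N=d^2$.

**Why longer chains store more.** Suppose that every fact uses $T$ links, so that there are $n=Tp$ links $(e_i,y_i)$ in all. If $\|W\|_F=1$ and $W$ has a flat spectrum, the best competitor on each link scores about $\sqrt{2L}$. Summing the constraints, as Giorlandino et al. do, gives
$$\Big\|\sum_i u_{y_i}e_i^\top\Big\|_F\ge n\sqrt{2L}.$$
For a fixed choice of thoughts, the squared left side behaves like $n\chi^2_N$. We therefore need $\chi_N^2\ge xN$, where $x=2T\alpha$. For $x>1$ this has probability about $e^{-N(x-1-\log x)/2}$. There are about $e^{(T-1)\alpha N}$ choices of thoughts. The two exponents balance when $2\alpha=1+\log(2T\alpha)$.

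The thoughts thus act as mnemonics: they are chosen so that the outer products of different links reinforce one another. The freedom to choose them is essential. If they are prescribed in advance, the last links form a one-step problem, and the capacity is at most $1/2$.

**Why later facts need longer chains.** Let facts arrive one at a time, and suppose that the current matrix has used a part $q<1$ of its budget $\|W\|_F^2\le1$. A new fact has about $p^{t-1}$ chains with $t$ links. Among them is one whose links all score $\sqrt{2Lq(1-1/t)}$ already. A Hebbian update that raises these scores to $\sqrt{2L}$ increases $q$ by $2L/N$ times
$$\big(\sqrt t-\sqrt{(t-1)q}\big)^2=(1-q)+\big(\sqrt{tq}-\sqrt{t-1}\big)^2 .$$
The best length is $t\approx1/(1-q)$. With this choice, $1-q$ decays like $e^{-2\alpha}$ and the chain length grows like $e^{2\alpha}$.

## 4 Sharp capacity thresholds

### 4.1 Capacity with $T$ steps

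Let $\alpha_c(T)$ be the unique solution in $[1/2,\infty)$ of $2\alpha-\log(2\alpha)=1+\log T$.

**Theorem 1 (Capacity threshold).** *Fix $T\ge1$ and any context rule. In the limit (1), the probability that a solution exists tends to one if $\alpha<\alpha_c(T)$, and to zero if $\alpha>\alpha_c(T)$.*

As $T\to\infty$, we have $\alpha_c(T)=\frac12(\log T+\log\log T+1)+o(1)$. Each doubling of $T$ therefore adds, asymptotically, half a bit per weight.

### 4.2 Counting the labellings of a linear memory

Let $e_1,\dots,e_n$ be independent $\mathcal N(0,I_d)$ vectors, independent of $U$. A labelling $y\in\mathcal V^n$ is *realisable* if, for some $W$, each $y_i$ is the unique maximiser of $u_\rho^\top We_i$. Let $\mathcal R_n$ be the number of realisable labellings.

**Theorem 2 (Counting bound).** *Assume (1) and $2n\log p/d^2\to x\ge1$. There is a set of output tables $U$, invariant under permutations of the tokens and of probability $1-o(1)$, on which, uniformly,*
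$$\mathbb E[\mathcal R_n\mid U]\le\exp\Big(\frac{d^2}{2}\big(1+\log x+o(1)\big)\Big).$$

The difficulty is that $W$ need not have a flat spectrum, and may be tuned so that the scores of some tokens are strongly correlated. We show that, after conditioning on $o(d)$ input directions, the vocabulary splits into $p^{o(1)}$ classes within which the scores are nearly uncorrelated. This form of decoupling holds for all invertible matrices at once.

### 4.3 An efficient storage rule

Define
$$\alpha_{\rm alg}(T)=\frac12\int_0^1\frac{dq}{\min_{t\in\{1,\dots,T\}}\big(\sqrt t-\sqrt{(t-1)q}\big)^2}.$$

**Theorem 3 (Efficient storage).** *Fix $T$ and a context rule that retains the prompt. If $\alpha<\alpha_{\rm alg}(T)$, a randomised algorithm finds a solution with probability tending to one, in expected time polynomial in $d$. It chooses all thoughts in one pass over the facts. Moreover,*
$$\alpha_{\rm alg}(T)\ge\frac12\sum_{t=1}^T\frac1t,$$
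*so that $\alpha_{\rm alg}(T)/\alpha_c(T)\to1$ as $T\to\infty$.*

Time is counted in operations on real numbers. For the rule (prompt, last symbol) it is $O(Tp^3d)$.

| $T$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\alpha_c(T)$ | 0.50 | 1.34 | 1.64 | 1.85 |
| $\alpha_{\rm alg}(T)$ | 0.50 | 1.20 | 1.45 | 1.62 |

Appendix B proves Theorem 3 and the achievability half of Theorem 1. Appendix C proves Theorem 2 and the impossibility half.

## 5 Outlook and open questions

In this model, the number of facts per weight depends on the generation budget as well as on the architecture. Our results keep $T$ fixed as $d\to\infty$, and do not address finite-size corrections or rank constraints. We do not know whether the gap between $\alpha_{\rm alg}(T)$ and $\alpha_c(T)$ can be closed in polynomial time, or whether Theorem 3 holds for the last-symbol rule. It is also open whether language models trained only on final answers discover such mnemonics.

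## A Setting and preliminaries

**Notation.** Throughout,
$$L=\log p,\qquad N=d^2,\qquad \omega=\lceil e^{\sqrt L}\rceil,\qquad \eta=1/\omega .$$
Thus $L\sim2\log d$ and $V=\Theta(N/L)$. Every fixed power of $L$ is $o(\omega)$, and every fixed power of $\omega$ is $d^{o(1)}$. Constants $c,C>0$ may depend on the fixed parameters and may change between lines. All inequalities are for large $d$, and "w.h.p." means with probability $1-o(1)$.

**Standard tools.** We use the following results.

- *Hanson–Wright* (Rudelson and Vershynin, 2013). For a standard Gaussian vector $\xi$,
$$\mathbb P(|\xi^\top A\xi-\operatorname{tr}A|>s)\le2\exp\big(-c\min\{s^2/\|A\|_F^2,\ s/\|A\|_{\rm op}\}\big).$$
- *Slepian* (1962). If centred Gaussian vectors $X,Y$ have the same variances and $\mathbb EX_iX_j\le\mathbb EY_iY_j$ for all $i,j$, then $\mathbb P(X_i\le a_i\ \forall i)\le\mathbb P(Y_i\le a_i\ \forall i)$.
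- *Maurey* (1979). If $\mathcal F$ contains a fraction $\varrho$ of the permutations of $[p]$, a uniform permutation is at Hamming distance more than $r$ from $\mathcal F$ with probability at most $C\varrho^{-1}e^{-cr^2/p}$.
- *Milnor* (1964). The common zero set in $\mathbb R^D$ of polynomials of degree at most $\Delta$ has at most $(2\Delta)^D$ connected components.

Hanson–Wright and a $1/4$-net of the sphere give the following bound. If deterministic weights $0\le m_\rho\le CL^2/N$ have sum at most $C$, then with probability at least $1-e^{-d}$,
$$\Big\|\sum_\rho m_\rho(u_\rho u_\rho^\top-I)\Big\|_{\rm op}=O(L/\sqrt d).\tag{2}$$

**Lemma 1 (Generic outputs).** *W.h.p. $U$ is* generic, *meaning that it has the following two properties.*

*(G1) Any $d$ of the $u_\rho$ are linearly independent, and $|u_\rho^\top u_{\rho'}/d-\delta_{\rho\rho'}|\le C\sqrt{L/d}$ for all $\rho,\rho'$.*

*(G2) For every $A$ with nuclear norm at most $1$ and $\|A\|_{\rm op}\le\omega^{-3}$, there is a set $G$ of at most $2\omega^3d$ tokens such that*
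$$|u_\rho^\top Au_{\rho'}-\delta_{\rho\rho'}\operatorname{tr}A|<\eta\qquad\text{for all }\rho,\rho'\notin G.$$

*Proof.* The independence in (G1) holds almost surely, and the estimate follows from Hanson–Wright and a union bound.

Put $s=\omega^3$ and $m=sd$, and suppose that (G2) fails for $A$. Greedily choose $m$ violating pairs $(\rho_j,\rho_j')$, possibly diagonal, with no token in two pairs. For suitable signs,
$$M=\sum_{j\le m}\pm\big(u_{\rho_j}u_{\rho'_j}^\top-\delta_{\rho_j\rho'_j}I\big)\quad\text{satisfies}\quad\langle A,M\rangle\ge\eta m .$$
By its singular value decomposition, $sA$ is a convex combination of partial isometries of rank $s$. One of these, $O$, has $\langle O,M\rangle\ge\eta ms$.

These isometries have a Frobenius $d^{-2}$-net of size $e^{O(sdL)}$, and $\|M\|_F\le3md$ under (G1). So some net point has $\langle O,M\rangle\ge\eta ms/2$.

For a fixed net point, pairs and signs, $\langle O,M\rangle$ is a centred Gaussian quadratic form. Its squared Frobenius norm is at most $ms$ and its operator norm is at most $1$. The event therefore has probability at most $2e^{-c\eta^2ms}=2e^{-c\omega m}$. A union bound over the $e^{O(mL)}$ choices completes the proof. ∎

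## B Achievability

Split the thoughts into layers $\mathcal V_1,\dots,\mathcal V_{T-1}$ of size $p$. Let $\mathcal V_0$ be the set of prompts and $\mathcal V_T$ the set of answers. We first store the facts for *planted* embeddings, which are shifted along randomly chosen chains, and then transfer the result to the true embeddings.

### B.1 Near-solutions and planted embeddings

A *system* $z$ assigns to each prompt a *chain*: at most $T-1$ thoughts followed by an answer. Each step $i$ of a chain is a *link*, with a context, its embedding $e_i$, and an emitted token $y_i$. A system is *regular* if its contexts are distinct and no token is emitted more than $L$ times.

A link is *weak* for $W$ if $\min_{\rho\ne y_i}(u_{y_i}-u_\rho)^\top We_i<1$. We call $(W,z)$ a *near-solution* if

- $z$ is regular;
- $|u_\rho^\top We_i|\le L/2$ for all tokens $\rho$ and links $i$;
- at most $p/L^8$ links are weak.

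The next lemma adapts the reserved-block repair of Barnfield et al. (2026).

**Lemma 2 (Repair).** *Split all embeddings into two blocks, of dimensions $d-d_1$ and $d_1=\lceil d/L\rceil$, and mark the second by primes. Let $(W,z)$ be a near-solution for the first block, independent of the second. Let $\mathcal B$ be its set of weak links, and put*
$$R=\frac{2L}{d_1^2}\sum_{j\in\mathcal B}u'_{y_j}e_j'^{\top}.$$
*Then w.h.p. $W\oplus R$ generates $z$.*

*Proof.* W.h.p. (G1) holds in the second block, and $\|e_i'\|^2/d_1=1+O(\sqrt{L/d_1})$ for all links. In $u_\rho'^\top Re_i'$, the term $j=i$, if present, is then $2L\delta_{\rho y_i}+o(1)$. Given $U'$ and $e_i'$, the other terms sum to a centred Gaussian of variance
$$O\big(L^2d_1^{-3}(Ld_1^2+|\mathcal B|Ld_1)\big)=O(L^{-4}).$$
W.h.p. all these Gaussians are $o(1)$. Weak links had margin at least $-L$ and gain $2L-o(1)$. The other links had margin at least $1$ and lose $o(1)$. ∎

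The first block has the same limiting load $\alpha$. It therefore suffices to construct near-solutions whose answers are given by $f^*$.

**The planted process.** Fix a regular system, in which the chain of $\mu$ has $T_\mu$ links. Fix a constant $q_0>0$, numbers $\vartheta_\mu\in[0,1]$ and indices $\sigma(\mu)\in\{0,\mu-1\}$. Define
$$\beta_\mu=\vartheta_\mu\sqrt{2L/q_{\sigma(\mu)}},\qquad\lambda_\mu=\sqrt{2L}-\beta_\mu q_{\sigma(\mu)},\qquad q_\mu=q_{\mu-1}+T_\mu\lambda_\mu^2/N .$$
Let $W_0$ have i.i.d. $\mathcal N(0,q_0/N)$ entries, and let $\zeta_i\sim\mathcal N(0,I_d)$ for each link. These variables are independent of each other and of $U$. With $i$ ranging over the links of $\mu$, set
$$\tilde e_i=\zeta_i+\beta_\mu W_{\sigma(\mu)}^\top u_{y_i},\qquad W_\mu=W_{\mu-1}+\frac{\lambda_\mu}{N}\sum_i u_{y_i}\zeta_i^\top.\tag{3}$$

**Lemma 3 (Planted storage).** *If $\limsup q_p<1$, then w.h.p.*
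$$\big|u_\rho^\top W_\mu W_\nu^\top u_{\rho'}-q_{\min(\mu,\nu)}\delta_{\rho\rho'}\big|\le d^{-1/3}\quad\text{for all }\mu,\nu,\rho,\rho',\tag{4}$$
*and $(W_p,z)$ is a near-solution for the embeddings $\tilde e_i$, with at most $p/\omega$ weak links.*

*Proof.* Given $U$, the $d$ columns of the process $(W_\mu)$ are i.i.d. centred Gaussian processes with independent increments. Write $\Sigma_\mu/N$ for the covariance of a column at time $\mu$. By (2), w.h.p. $\|\Sigma_\mu-q_\mu I\|_{\rm op}=O(L/\sqrt d)$ for all $\mu$.

The bilinear form in (4) has conditional mean $u_\rho^\top\Sigma_{\min(\mu,\nu)}u_{\rho'}/d$. It is a sum of $d$ independent products of two Gaussians of variance $O(1/d)$. Hanson–Wright, (G1) and a union bound give (4).

Let $W^{(i)}$ be $W_p$ without the term of link $i$. By (4), (G1) and the concentration of $\|\zeta_i\|^2$, w.h.p. and uniformly in $i,\rho$,
$$u_\rho^\top W_p\tilde e_i=\sqrt{2L}\,\delta_{\rho y_i}+\xi_{i\rho}+o(1),\qquad\xi_{i\rho}=u_\rho^\top W^{(i)}\zeta_i .$$
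Removing one term changes $W_p^\top u_\rho$ by $o(1)$. Hence, for some constant $\varepsilon>0$, w.h.p. every $i$ satisfies $\max_\rho\|W^{(i)\top}u_\rho\|\le1-3\varepsilon$.

For a given $i$, this condition is independent of $\zeta_i$. Under it, Gaussian tails give
$$\max_\rho\xi_{i\rho}\le(1-2\varepsilon)\sqrt{2L}\qquad\text{and}\qquad\xi_{iy_i}\ge-\varepsilon\sqrt{2L},$$
except with probability $p^{-c}$. These two inequalities imply that link $i$ is not weak. Markov's inequality now bounds the number of weak links, and a union bound shows that all scores are $O(\sqrt L)$. ∎

The next lemma is a soft-covering estimate (see Cuff, 2013). By (4), its hypothesis holds for the shifts in (3).

**Lemma 4 (A random shift is invisible).** *Fix $\vartheta$, and let $(a_\rho)$ satisfy $|a_\rho^\top a_{\rho'}-2\vartheta^2L\delta_{\rho\rho'}|\le d^{-1/4}$. Each of the following operations changes the law of standard Gaussian embeddings by at most $p^{-c}$ in total variation.*

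*(a) For $\vartheta<1$: add $a_y$ to one embedding, where $y$ is uniform on a set of at least $p/\omega$ tokens.*

*(b) For $2\le t\le T$ and $\vartheta^2<1-1/t$: fix a prompt and an answer, join them by independent uniform thoughts $z_j\in\mathcal V_j$, $1\le j<t$, and add $a_{y_i}$ to $e_i$ on each of the $t$ links.*

*Proof.* The shift by $a_\rho$ has density
$$\ell(e,\rho)=\exp\big(a_\rho^\top e-\|a_\rho\|^2/2\big).$$
For a small $\varepsilon>0$, put $K=p^{\vartheta^2+\varepsilon}$ and $\ell'=\ell\,\mathbf 1\{\ell\le K\}$. Under the shifted law, $\log\ell\sim\mathcal N(\|a_\rho\|^2/2,\|a_\rho\|^2)$. For $\rho\neq\rho'$, it follows that
$$1-p^{-c}\le\mathbb E\ell'(e,\rho)\le1,\qquad\mathbb E\ell'(e,\rho)^2\le K,\qquad\mathbb E\ell'(e,\rho)\ell'(e,\rho')\le e^{d^{-1/4}}.$$
Let $Z$ be the density of the randomly shifted law. Let $Z'\le Z$ be the same expression with $\ell'$ in place of $\ell$, so that $\mathbb EZ'\ge1-Tp^{-c}$.

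In case (a), $\mathbb EZ'^2\le e^{d^{-1/4}}+K\omega/p$.

In case (b), consider two chains that agree in $m$ of their $t-1$ thoughts. Each disagreement spoils the link entering it, and the last disagreement also spoils the link leaving it. Distinct chains therefore share at most $m$ links, while equal chains share $t$. In both cases they share at most $mt/(t-1)$ links. Hence
$$\mathbb EZ'^2\le e^{td^{-1/4}}\big(1+K^{t/(t-1)}/p\big)^{t-1}.$$

For small $\varepsilon$, both bounds are $1+O(p^{-c})$. We conclude from $\mathbb E|Z-1|\le\mathbb E(Z-Z')+(\mathbb E(Z'-1)^2)^{1/2}$. ∎

**Maximal coupling.** Let $\mathsf P$ be the standard Gaussian law on some embeddings, and let $Z\mathsf P$ be at total variation distance $\delta$ from it. Couple a true sample from $\mathsf P$ and a planted sample from $Z\mathsf P$ so that they agree with probability $1-\delta$. Otherwise, in what we call a *rejection*, let them be independent, with laws $(1-Z)_+\mathsf P/\delta$ and $(Z-1)_+\mathsf P/\delta$.

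The first of these laws has density at most $1/\delta$. So if a vector $v$ is independent of the true sample given a rejection, each true embedding $e$ satisfies
$$\mathbb P\big(\text{rejection},\ |v^\top e|>L\|v\|/2\big)\le2e^{-L^2/8}.\tag{5}$$
We apply this conditionally on the past of a sequential construction. The bound survives a union over polynomially many choices.

### B.2 Proof of Theorem 3

The algorithm samples a rationale given the correct answer and then trains on it, in the spirit of Zelikman et al. (2022). It builds up the norm of $W$ by small increments, as in Montanari (2019).

**1. The schedule.** For a small $\varepsilon>0$, set
$$\vartheta(t)=(1-\varepsilon)\sqrt{1-1/t},\qquad\phi_\varepsilon(q)=\min_{t\le T}\,t\big(1-\vartheta(t)\sqrt q\big)^2 .$$
Take $q_0=\varepsilon$ and $\sigma(\mu)=\mu-1$. Let $T_\mu$ attain the minimum at $q_{\mu-1}$, and put $\vartheta_\mu=\vartheta(T_\mu)$. Then $q_\mu=q_{\mu-1}+(2L/N)\phi_\varepsilon(q_{\mu-1})$.

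The function $\phi_\varepsilon$ is continuous and positive on $[0,1]$. As long as $q_\mu\le1$, we therefore have
$$\int_\varepsilon^{q_\mu}\frac{dq}{2\phi_\varepsilon(q)}=\frac{\mu L}{N}+o(1).$$
Since $\alpha<\alpha_{\rm alg}(T)$, a small enough $\varepsilon$ gives $\limsup q_p<1$.

**2. The algorithm.** The rule retains the prompt, so the embeddings $E_\mu$ of the contexts of different prompts are independent. Draw $W_0$ as in the planted process. For $\mu=1,\dots,p$, do the following.

1. Put $a_\rho=\beta_\mu W_{\mu-1}^\top u_\rho$. Let $Z$ be the density in Lemma 4(b), for length $T_\mu$ and answer $f^*(\mu)$. If $T_\mu=1$, there is no shift and $Z=1$.
2. With probability $\min(1,Z(E_\mu))$, set $\tilde E_\mu=E_\mu$. Otherwise draw $\tilde E_\mu$ from $(Z-1)_+\mathsf P/\delta$.
3. Draw the chain of $\mu$ with probability proportional to $\prod_i\ell(\tilde e_i,y_i)$.
4. Put $\zeta_i=\tilde e_i-a_{y_i}$ and update the matrix by (3).

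**3. Correctness.** Given $U$ and the past, $\tilde E_\mu$ has exactly the planted law, and the chain is drawn from its posterior. So the chain is uniform, and the $\zeta_i$ are independent standard Gaussians, independent of the chain. The algorithm thus runs the planted process on a random system that is independent of $U$, $W_0$ and the $\zeta_i$.

This system has distinct contexts. A given token is emitted more than $L$ times with probability at most $1/\lfloor L\rfloor!$, so the system is regular w.h.p. Hence Lemma 3 applies.

By (4) and Lemma 4(b), w.h.p. at most $p/\omega$ prompts suffer a rejection. Only their links can become weak when we return to the true embeddings. Their scores are at most $L/2$ in absolute value, by (5) with $v=W_p^\top u_\rho$, which has norm at most $1$ by (4). So $(W_p,z)$ is a near-solution for the true embeddings. Running this procedure on the first block and applying Lemma 2 gives a solution.

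**4. Running time.** Enumerating the chains evaluates $Z$ and samples the posterior in polynomial time, since $T$ is fixed. For the rule (prompt, last symbol), a forward–backward recursion over the layers takes $O(Tp^2d)$ operations per prompt.

After a rejection, draw from $Z\mathsf P$ and accept with probability $(1-1/Z)_+$. This takes $1/\delta$ trials on average and is needed with probability $\delta$. It therefore costs at most one trial per prompt in expectation.

**5. The harmonic bound.** The function $(\sqrt t-\sqrt{(t-1)q})^2$ is nonincreasing on $[0,1]$ and equals $1/t$ at $q=1-1/t$. For $t<T$, the interval $[1-\frac1t,1-\frac1{t+1}]$ thus contributes at least $\frac1{t+1}$ to $2\alpha_{\rm alg}(T)$. The interval $[1-\frac1T,1]$ contributes at least $1$. ∎

### B.3 Achievability in Theorem 1

We plant chains that end at *random* answers, and show that the planted table also nearly stores many other answer maps. The argument combines planting (Achlioptas and Coja-Oghlan, 2008) with a truncated second moment for two posterior samples (Mossel et al., 2022).

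If $\alpha<1/2$, apply Lemma 3 with $T_\mu=1$, $\vartheta_\mu=0$ and $q_0<1-2\alpha$. There is no shift, so we are done.

Assume now that $1/2\le\alpha<\alpha_c(T)$. Then $T\ge2$, and $x=2T\alpha$ satisfies $2\alpha<1+\log x$. At $q=1-1/x$,
$$\psi_0(q):=q-\frac{\log(1+xq)}{x}=1-\frac{1+\log x}{x}<1-\frac1T.$$
We can therefore fix $q\in(1-1/x,1)$ and $\psi$ with $\psi_0(q)<\psi<1-1/T$. Put $m=p/L^{22}$.

**1. Planting.** Let $\pi_t:\mathcal V_{t-1}\to\mathcal V_t$, for $1\le t\le T$, be independent uniform bijections. They define a regular system $\pi$ in which every token is emitted once. Its answer map is $f=\pi_T\circ\dots\circ\pi_1$.

Run the planted process with $q_0=q$, $\sigma(\mu)=0$ and $\vartheta_\mu=\sqrt q$. The shifts are $a_\rho=\sqrt{2L}\,W_0^\top u_\rho$, and $q_p\to q+x(1-q)^2<1$. Complete the planted table $\tilde E$ with standard Gaussians on the unvisited contexts.

Given $U$ and $H=(W_0,\pi)$, the density of $\tilde E$ with respect to the standard law $\mathsf P$ is $\Lambda(H)=\prod_i\ell(\tilde e_i,y_i)$. For a set $S$ of links, let
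$$\Lambda_S=\mathbb E_{W_0}\prod_{i\in S}\ell(\tilde e_i,y_i),$$
where the table is held fixed. For any $H$, let $W(H)$ be the matrix $W_p$ computed by (3) from $\zeta_i=\tilde e_i-a_{y_i}$. Call $H$ *good* for $\tilde E$ if

- (i) $(W(H),\pi)$ is a near-solution for $\tilde E$ with at most $p/\omega$ weak links, and $\max_\rho\|W(H)^\top u_\rho\|\le1$;
- (ii) $\|W_0\|_{\rm op}\le3/\sqrt d$;
- (iii) $\Lambda_S\le p^{\psi(|S|+m)}$ for every set $S$ of links of $\pi$.

**2. The planted $H$ is good w.h.p.** Property (i) is Lemma 3, and (ii) is the standard bound on the norm of a Gaussian matrix.

For (iii), condition on $U$ and $\pi$. The matrix with rows $(\tilde e_i)_{i\in S}$ has i.i.d. columns of law $\mathcal N(0,I+K_S)$, where $K_S=(2Lq/N)(u_{y_i}^\top u_{y_j})_{i,j\in S}$. Its density with respect to the standard law is $\Lambda_S$. Let $\kappa_k$ be the eigenvalues of $K_S$. Then, for independent standard Gaussians $\xi_{kj}$,
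$$\log\Lambda_S=\frac12\sum_k\sum_{j=1}^d\big(\kappa_k\xi_{kj}^2-\log(1+\kappa_k)\big).$$
By (2) and (G1), w.h.p. and uniformly in $S$,
$$\max_k\kappa_k\le xq+o(1),\qquad d\sum_k\kappa_k=(2q+o(1))L|S|.$$
The function $1-\log(1+\kappa)/\kappa$ is increasing, so $\log\Lambda_S$ has mean at most $(\psi_0(q)+o(1))L|S|$. By Hanson–Wright, (iii) fails for $S$ with probability at most $2e^{-cL(|S|+m)}$. There are at most $e^{O((s+m)\log L)}$ sets of size $s$, so a union bound proves (iii).

**3. Two posterior samples rarely have the same answers.** Fix a generic $U$. Let $Z=\mathbb E_H\Lambda(H)$, and let $\nu$ be the posterior law of $H$ given $\tilde E$. Define
$$\mathsf K=\nu^{\otimes2}\big(H\text{ and }H'\text{ are good},\ f=f'\big).$$
Under the planted law, $\mathbb P(Z<1/p)\le1/p$, and
$$\mathbb E\big[\mathsf K\,\mathbf 1\{Z\ge1/p\}\big]\le p\;\mathbb E_{H,H'}\,\mathbb E_{\mathsf P}\big[\Lambda(H)\Lambda(H')\,\mathbf 1\{\text{both good},\ f=f'\}\big],\tag{6}$$
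where $H$ and $H'$ on the right are independent samples from the prior.

Fix $\pi,\pi'$, and let $S$ be the set of their common links. Of the conditions defining goodness, keep only (ii) for both samples and (iii) for this $S$. Integrate out the embeddings of all contexts outside $S$. A context visited by only one system contributes a factor $1$. A context visited by both, with emitted tokens $\rho\ne\rho'$, contributes
$$\exp\big(18L\,u_\rho^\top Au_{\rho'}\big),\qquad A=W_0W_0'^\top/9 .$$
By (ii), $\|A\|_{\rm op}\le1/d$, so (G2) applies. At most $2|G|$ of these contexts involve a token of $G$, and each of them contributes at most $e^{36L}$. The others contribute at most $e^{18\eta L}$ each. The product is $e^{O(pL/\omega)}\le p^m$.

Now drop (ii) and average over $W_0$ and $W_0'$. The remaining factors give $\Lambda_S^2$. Using (iii) and $\mathbb E_{\mathsf P}\Lambda_S=1$, we find that the right side of (6) is at most
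$$p^{2m+1}\,\mathbb E_{\pi,\pi'}\big[p^{\psi|S|}\,\mathbf 1\{f=f'\}\big].$$

Let $s_t$ be the number of points at which $\pi_t$ and $\pi_t'$ agree. A context determines its last symbol, so $|S|\le\sum_ts_t$. Put $v=p^{\psi T/(T-1)}$, which is $p^{1-c}$. By omitting the smallest $s_t$, we get
$$p^{\psi|S|}\le\sum_{t_0=1}^T\ \prod_{t\ne t_0}v^{s_t}.$$
Given $\pi$ and all $\pi'_t$ with $t\ne t_0$, the event $f=f'$ has probability $1/p!$. The $s_t$ are independent, and
$$\mathbb Ev^{s_t}=\sum_j(v-1)^j\,\mathbb E\binom{s_t}{j}\le e^{v}.$$
Hence (6) is at most $p^{2m+1}Te^{Tv}/p!\le p^{3m}/p!$.

**4. Reaching the prescribed answers.** Let $\mathcal F$ be the set of bijections $f_0$ with $\nu(H\text{ is good},\,f=f_0)>0$. By Steps 2 and 3 and Markov's inequality, w.h.p. $\nu(\text{good})\ge1/2$ and $\mathsf K\le p^{4m}/p!$. Cauchy–Schwarz then gives
$$|\mathcal F|\ge\frac{\nu(\text{good})^2}{\mathsf K}\ge p!\,e^{-p/L^{20}}.$$

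By symmetry, the probability that a solution exists does not depend on $f^*$. We may therefore take $f^*$ uniform and independent of everything else. By Maurey's inequality, w.h.p. $f^*$ differs from some $f_0\in\mathcal F$ on at most $p/L^9$ prompts.

Draw $H'$ from $\nu$, conditioned to be good and to have answer map $f_0$. Replace its final tokens by those of $f^*$. This changes no context, so the score bounds persist. We obtain a near-solution for $\tilde E$ with matrix $W(H')$ and at most $p/\omega+p/L^9$ weak links.

**5. Returning to the true embeddings.** Given $U$ and $W_0$, generate the planted system $\pi$ one link at a time, layer by layer. The context of the next link is new and is determined by the past. Its token is uniform among the unused tokens of its layer. Couple its planted embedding maximally with a standard Gaussian true embedding, and then draw the token from its conditional law given the planted embedding. On unvisited contexts, let the two tables agree.

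The planted table has the law of Step 1. Each true embedding is standard Gaussian given the past, so the true table $E$ is standard and independent of $(U,f^*)$.

Lemma 4(a) applies to all but the last $p/\omega$ links of each layer. Hence w.h.p. there are at most $p/L^9$ rejections. The matrix $W(H')$ depends only on $(U,\tilde E,f^*)$ and on fresh randomness. By (i) and (5), w.h.p. its scores on the rejected true embeddings are at most $L/2$ in absolute value.

At most $p/\omega+2p/L^9\le p/L^8$ links are now weak. We have a near-solution for $E$ with answers $f^*$, and Lemma 2 completes the proof. ∎

## C Sharp impossibility

Throughout this appendix, $U$ is generic. We extend each input to $\bar e_i=(e_i,e_i')\in\mathbb R^{2d}$, using an independent standard Gaussian $e_i'$. We identify a subspace with its orthogonal projector, and put $k=\lfloor d/\omega\rfloor$.

### C.1 Decoupling the scores of an arbitrary matrix

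Lee, Iman and Ahn (2026) condition on the leading singular directions of $W$. Here the thoughts may all lie in a small exceptional set of tokens, so we need a second conditioning, based on a variant of the transform of Forster (2002).

**Lemma 5 (Decoupling).** *For every invertible $W$ there exist*

- *a set $G$ of at most $2\omega^3d$ tokens, and a partition of $\mathcal V$ into at most $3\omega^6$ classes, one of which is $\mathcal V\setminus G$;*
- *$k$-dimensional subspaces $P_0,P_1\subset\mathbb R^{2d}$, each meeting $\mathbb R^d\times\{0\}$ only at $0$;*
- *radii $r_\rho>0$, constant outside $G$,*

*with the following property. If $\iota(\rho)=\mathbf 1\{\rho\in G\}$, the vectors $g_\rho=P_{\iota(\rho)}^\perp(W^\top u_\rho,0)/r_\rho$ satisfy*
$$|g_\rho^\top g_{\rho'}-\delta_{\rho\rho'}|<\eta\quad\text{whenever }\rho,\rho'\text{ lie in the same class.}\tag{7}$$

*Proof.* Write $w_\rho=W^\top u_\rho$.

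**1. From a quadratic form to a subspace.** Suppose that $0\prec\Gamma\preceq I$ and $\operatorname{rank}(I-\Gamma)\le k$. Take $k$ orthonormal eigenvectors $v_j$ of $\Gamma$, including all those with eigenvalue $\gamma_j<1$. Let $P$ be the span of the orthonormal vectors $(\sqrt{1-\gamma_j}\,v_j,\sqrt{\gamma_j}\,v_j)$. Then $P$ meets $\mathbb R^d\times\{0\}$ only at $0$, and
$$\langle P^\perp(w,0),P^\perp(w',0)\rangle=w^\top\Gamma w'.$$
It suffices to find two such forms, $\Gamma_0$ and $\Gamma_1$.

**2. Tokens outside $G$.** Let $s_1\ge\dots\ge s_d$ be the singular values of $W$, with right singular vectors $v_j$. Put
$$\Gamma_0=\sum_j\min\big(1,s_{\omega^3}^2/s_j^2\big)v_jv_j^\top,\qquad r^2=\operatorname{tr}(W\Gamma_0W^\top).$$
Then $\operatorname{rank}(I-\Gamma_0)<\omega^3\le k$. The matrix $W\Gamma_0W^\top/r^2$ is positive, has trace $1$, and has operator norm at most $\omega^{-3}$. Property (G2) supplies $G$ and gives (7) outside $G$, with $r_\rho=r$.

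**3. A variational problem for $G$.** Put $\lambda=2\omega^4$, and consider
$$\Psi(\Gamma)=\sum_{\rho\in G}\log(w_\rho^\top\Gamma w_\rho)-\lambda\log\det\Gamma,\qquad0\prec\Gamma\preceq I .$$
We claim that $\Psi$ attains its minimum. Any $d$ of the $w_\rho$ are linearly independent. By compactness, there is $c_0=c_0(W,U)>0$ such that, for every subspace of any dimension $j\ge1$, at most $d-j$ of them have a projection onto it of squared norm below $c_0$.

Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\Gamma$. For each $j$, all but $d-j$ of the tokens then satisfy $w_\rho^\top\Gamma w_\rho\ge c_0\gamma_j$. Since all $\gamma_j\le1$,
$$\prod_{\rho\in G}w_\rho^\top\Gamma w_\rho\ge(c_0\gamma_1)^{|G|}\det\Gamma\ge c_0^{|G|}(\det\Gamma)^{1+|G|/d}.$$
As $\lambda>1+|G|/d$, we have $\Psi\to\infty$ when $\det\Gamma\to0$. So a minimiser $\Gamma_1$ exists.

**4. Optimality conditions.** For $\rho\in G$, put $r_\rho^2=w_\rho^\top\Gamma_1w_\rho$ and $\hat g_\rho=\Gamma_1^{1/2}w_\rho/r_\rho$. Let $F=\sum_{\rho\in G}\hat g_\rho\hat g_\rho^\top$. For a unit vector $v$, replacing $\Gamma_1$ by $\Gamma_1^{1/2}(I-\varepsilon vv^\top)\Gamma_1^{1/2}$ changes $\Psi$ by
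$$\varepsilon(\lambda-v^\top Fv)+O(\varepsilon^2).$$
Small positive $\varepsilon$ is always feasible, so $F\preceq\lambda I$. If $v$ is an eigenvector of $\Gamma_1$ with eigenvalue below $1$, small negative $\varepsilon$ is feasible too, so $v^\top Fv=\lambda$. Hence
$$\operatorname{rank}(I-\Gamma_1)\le\operatorname{tr}F/\lambda=|G|/\lambda\le d/\omega .$$

Finally, $F\preceq\lambda I$ implies that each $\rho\in G$ has $|\hat g_\rho^\top\hat g_{\rho'}|\ge\eta$ for at most $\lambda/\eta^2=2\omega^6$ tokens $\rho'$, itself included. Greedy colouring splits $G$ into at most $2\omega^6$ classes satisfying (7). ∎

### C.2 Skeletons and levels

A *skeleton* consists of a set $G$ and a partition as in Lemma 5, together with real parameters
$$\theta=(B_0,B_1,M_0,M_1,r),\qquad B_\iota\in\mathbb R^{2d\times k},\quad M_\iota\in\mathbb R^{k\times d},$$
where the radii $r_\rho$ are constant outside $G$. The number of real parameters is $D\le7N/\omega$.

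The skeleton is *valid* if the radii are positive and the last $d$ rows of each $B_\iota$ have rank $k$. In that case, let $P_\iota$ be the column space of $B_\iota$, and define
$$h_\rho=B_{\iota(\rho)}M_{\iota(\rho)}u_\rho,\qquad\mathcal L_\theta=\Big\{\big(P_{\iota(\rho)}^\perp(X^\top u_\rho,0)/r_\rho\big)_{\rho\in\mathcal V}:X\in\mathbb R^{d\times d}\Big\}.$$
The linear map $\mathsf A$ that parametrises $\mathcal L_\theta$ is injective, so $\dim\mathcal L_\theta=N$. The projector onto $\mathcal L_\theta$ is $\Pi_\theta=\mathsf A(\mathsf A^\top\mathsf A)^{-1}\mathsf A^\top$. Its entries are ratios $R_{ab}(\theta)/R(\theta)$ of polynomials of degree $d^{O(1)}$, where $R$ does not vanish on valid skeletons.

**Levels.** Put $J=\lceil\sqrt{2\log V}\rceil$, so that $e^J\le\omega^2$. Fix a valid skeleton, an input $\bar e$ and a class $\mathcal C$. For $\rho\in\mathcal C$ and $1\le j\le J$, define
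$$\mathrm{ht}(\rho,j)=h_\rho^\top\bar e+jr_\rho,\qquad b_\rho(\tau)=\#\{j:\mathrm{ht}(\rho,j)\le\tau\}.$$
Let $\tau^*$ be the smallest $\tau\in[-\infty,\infty)$ such that
$$\sum_{\rho\in\mathcal C}e^{-b_\rho(\tau)^2/2}\le\omega^{16}.\tag{8}$$
The *level* of $\rho$ is $b_\rho=b_\rho(\tau^*)$. The levels depend only on the ordering of the heights $\mathrm{ht}(\rho,j)$. They depend on $\bar e$ only through its projection onto the subspace $P_\iota$ of the class.

We say that $\bar e$ is *low* for $g\in\mathcal L_\theta$ if, in some class with $\tau^*>-\infty$, every token with $b_\rho<J$ has $g_\rho^\top\bar e<b_\rho+2$.

**Lemma 6 (Low inputs are rare).** *Let $g\in\mathcal L_\theta$ satisfy (7) with $2\eta$ in place of $\eta$. A standard Gaussian $\bar e$ is low for $g$ with probability at most $e^{-\omega/7}$.*

*Proof.* Fix a class, and condition on the projection of $\bar e$ onto its subspace. This fixes the levels and leaves the law of $(g_\rho^\top\bar e)_{\rho\in\mathcal C}$ unchanged. Suppose that $\tau^*>-\infty$.

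Just below $\tau^*$, (8) fails and each level is smaller by at most one. Hence $\sum_{\rho\in\mathcal C} e^{-(b_\rho-1)_+^2/2}>\omega^{16}$. Tokens with $b_\rho=J$ contribute at most $Ve^{-(J-1)^2/2}\le\omega^2$ to this sum.

For $0\le b<J$, the Gaussian upper tail satisfies
$$\bar\Phi(b+5)\ge ce^{-(b+6)^2/2}\ge c\,\omega^{-14}e^{-(b-1)_+^2/2}.$$
It follows that $\sum_{\rho\in\mathcal C:\,b_\rho<J}\bar\Phi(b_\rho+5)\ge\omega$.

The variables $g_\rho^\top\bar e/\|g_\rho\|$ have correlations at most $3\eta$, and $(b_\rho+2)/\|g_\rho\|\le b_\rho+3$. Use Slepian's inequality to compare them with $\sqrt{3\eta}\,\xi_0+\sqrt{1-3\eta}\,\xi_\rho$, for independent standard Gaussians $\xi$. The probability that this class makes $\bar e$ low is at most
$$\mathbb P\big(\sqrt{3\eta}\,\xi_0<-1\big)+\prod_{\rho\in\mathcal C:\,b_\rho<J}\big(1-\bar\Phi(b_\rho+5)\big)\le e^{-\omega/6}+e^{-\omega}.$$
Summing over the classes gives the claim. ∎

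### C.3 Proof of Theorem 2

The event $\max_i\|\bar e_i\|>d^2$ has probability at most $V^{-n}$, so it contributes at most $1$ to $\mathbb E[\mathcal R_n\mid U]$. Outside this event, we show that every realisable labelling has a certificate. We then bound the expected number of certified labellings.

**1. Few representative skeletons.** The parameters of a skeleton may have arbitrarily different magnitudes, so we cannot use a net for them. We instead adapt the argument of Warren (1968). Fix $G$ and the partition, and list the following polynomials in $\theta$:

- the radii, and the Gram determinants of the lower blocks of $B_0$ and $B_1$;
- $R$, and all $R_{ab}-jd^{-9}R$ for integers $|j|\le d^9$;
- for each input $\bar e_i$, all differences of two heights in the same class.

There are $d^{O(1)}$ polynomials, of degree $d^{O(1)}$, and each involves at most one input. Suppose that they have the same signs at two points, one of which is valid. Then both points are valid and give the same levels on all $n$ inputs. Their projectors differ by at most $d^{-9}$ entrywise, hence by at most $d^{-6}$ in operator norm.

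Fix $\varepsilon>0$. For each polynomial $Q$ in the list, let $\varepsilon_Q$ be $\varepsilon$ times an independent uniform variable on $(0,1)$. The image of a polynomial map from $\mathbb R^D$ to $\mathbb R^{D+1}$ has measure zero. So, almost surely, no $D+1$ equations $\pm Q=\varepsilon_Q$ with distinct members $Q$ of the list have a common solution.

For every system of at most $D$ such equations, choose one point in each connected component of its solution set, measurably in the coefficients. Call the valid points so chosen *representatives*. By Milnor's bound, and counting also the choices of $G$ and the partition, they are indexed by a deterministic set of size
$$e^{O(NL/\omega)}=e^{o(N)}.$$
Each representative depends only on the $\varepsilon_Q$ and on at most $D$ inputs, which are specified by its index.

Let $\theta^\circ$ be a valid point at which no listed polynomial vanishes, ignoring those that vanish identically. We claim that, for all small $\varepsilon$, some representative has the same signs as $\theta^\circ$. For such $\varepsilon$, the closed set
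$$\mathcal K=\{\theta:\ \operatorname{sign}(Q(\theta^\circ))\,Q(\theta)\ge\varepsilon_Q\ \text{ for all }Q\not\equiv0\}$$
contains $\theta^\circ$. Take a point of $\mathcal K$ at which the number of equalities is maximal. This number is at most $D$. Let $Y$ be the connected component of that point in the solution set of these equalities. By maximality, all other inequalities are strict on $Y\cap\mathcal K$. Thus $Y\cap\mathcal K$ is both open and closed in $Y$, so $Y\subset\mathcal K$. This proves the claim.

**2. Every realisable labelling is certified.** For each representative $\theta$, take a $d^{-5}$-net of the ball of radius $d$ in $\mathcal L_\theta$. Keep only the points that satisfy (7) with $2\eta$ in place of $\eta$. There are at most $e^{O(NL)}$ of them.

For a labelling $y$, write $b_i$ for the level of $y_i$ on $\bar e_i$. We say that $\theta$ *certifies* $y$ if there is a retained net point $g$ such that, for every $i$,
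$$\bar e_i\text{ is low for }g\qquad\text{or}\qquad b_i\,g_{y_i}^\top\bar e_i\ge(1-\eta)b_i^2.\tag{9}$$

Let $W$ realise $y$. The inequalities are strict, so we may assume that $W$ is invertible. Apply Lemma 5, and choose $B_\iota,M_\iota$ so that $h_\rho=P_{\iota(\rho)}(W^\top u_\rho,0)$. Then
$$g^\circ_\rho=\big((W^\top u_\rho,0)-h_\rho\big)/r_\rho$$
satisfies (7) and lies in $\mathcal L_\theta$.

Perturb the parameters slightly to a point $\theta^\circ$ as in Step 1, keeping this formula for $g^\circ$. By continuity, (7) still holds and $g^\circ$ is within $d^{-5}$ of $\mathcal L_{\theta^\circ}$. Also $\|g^\circ\|^2\le2V\le d^2$.

Let $\theta$ be a representative with the same signs as $\theta^\circ$. Its net contains a retained point $g$ with $\|g-g^\circ\|\le3d^{-5}$. Hence $|(g_\rho-g_\rho^\circ)^\top\bar e_i|\le\eta$ for all $\rho$ and $i$.

To check (9), suppose that $\bar e_i$ is not low and that $b_i\ge1$. Then $\tau^*>-\infty$ in the class of $y_i$. So some $\rho$ in this class has $b_\rho<J$ and $g_\rho^{\circ\top}\bar e_i\ge b_\rho+1$. Computing heights and $\tau^*$ at $\theta^\circ$, we obtain
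$$u_{y_i}^\top We_i\ge u_\rho^\top We_i=h_\rho^\top\bar e_i+r_\rho\,g_\rho^{\circ\top}\bar e_i\ge\mathrm{ht}(\rho,b_\rho+1)>\tau^*\ge\mathrm{ht}(y_i,b_i).$$
Therefore $g_{y_i}^{\circ\top}\bar e_i>b_i$, which gives (9).

So every realisable labelling is certified once $\varepsilon$ is small enough. By Fatou's lemma along a sequence $\varepsilon\to0$, it suffices to bound the expected number of certified labellings, uniformly in $\varepsilon$.

**3. Discarding the low inputs.** Fix the index of a representative. Condition on the $\varepsilon_Q$ and on the inputs that determine it. The other inputs, which we call *free*, remain independent standard Gaussians.

By Lemma 6, the probability that some retained net point has more than $n/L$ low free inputs is at most
$$e^{O(NL)}\,2^n\,e^{-\omega n/(7L)}\le V^{-n}.$$
This event contributes at most $1$ to the expected count.

Outside it, each certified $y$ has a set $I$ of free inputs, with $n-|I|\le n/L+D\le2n/L$, and a point $g\in\mathcal L_\theta$ such that
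$$X(g):=\sum_{i\in I}b_i\,g_{y_i}^\top\bar e_i\ge(1-\eta)S,\qquad v(g):=\sum_{i\in I}b_i^2\|g_{y_i}\|^2\le(1+2\eta)S,$$
where $S=\sum_{i\in I}b_i^2$. In particular,
$$\chi:=\sup_{g\in\mathcal L_\theta}\big(2X(g)-v(g)\big)\ge(1-4\eta)S.\tag{10}$$

**4. A chi-square bound.** Fix $y$ and $I$, and condition further on $P_{\iota(y_i)}\bar e_i$ for $i\in I$. This fixes the levels $b_i$ on $I$. Every $g\in\mathcal L_\theta$ has $g_{y_i}\perp P_{\iota(y_i)}$. So $X$ is a centred Gaussian linear form on $\mathcal L_\theta$ with variance $v$, and $\chi$ is chi-square with at most $N$ degrees of freedom.

It follows that $\mathbb Ee^{(1-1/x)\chi/2}\le x^{N/2}$. Since $S\le nJ^2=(x+o(1))N$, the conditional probability of (10) is at most
$$x^{N/2}\,e^{-S/2}\,e^{S/(2x)+2\eta S}\le(ex)^{N/2}e^{o(N)}\prod_{i\in I}e^{-b_i^2/2}.$$
Take expectations and sum over $y$. By (8), for every value of the inputs,
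$$\sum_{y\in\mathcal V^n}\ \prod_{i\in I}e^{-b_i^2/2}\le V^{2n/L}(3\omega^{22})^n=e^{O(n\sqrt L)}=e^{o(N)}.$$
There are at most $2^n=e^{o(N)}$ sets $I$, and $e^{o(N)}$ representatives. Summing over both gives $\mathbb E[\mathcal R_n\mid U]\le(ex)^{N/2}e^{o(N)}$. ∎

### C.4 Impossibility in Theorem 1

Let $\alpha>\alpha_c(T)$, $n=Tp$ and $x=2T\alpha$. Then $x>1$ and $2\alpha>1+\log x$.

The contexts visited by a solution are distinct. Indeed, two strings with the same context generate the same continuation. This is impossible for different prompts, whose answers differ. It is also impossible at two positions of one chain, whose continuations have different lengths.

Fix a system with distinct contexts and $n'\le n$ links. Its input embeddings are independent standard Gaussians. Given $U$, the probability that some matrix generates it is therefore the probability that its list of emitted tokens is a realisable labelling of $n'$ independent inputs.

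A system is determined by this list and by the lengths of its chains, for which there are at most $T^p$ choices. Moreover $\mathcal R_{n'}\le\mathcal R_n$ almost surely, because a small perturbation of $W$ breaks all ties on the additional inputs. Summing over all bijections $f$ gives
$$\sum_f\mathbb P(\text{a solution exists for }f\mid U)\le T^p\,\mathbb E[\mathcal R_n\mid U].$$

Now average over generic $U$. Genericity is invariant under permutations of the answers, so the $p!$ terms on the left become equal. By Theorem 2 and $\log p!=(\alpha+o(1))N$,
$$\mathbb P(\text{a solution exists for }f^*,\ U\text{ generic})\le\exp\Big(-\frac N2\big(2\alpha-1-\log x-o(1)\big)\Big)\longrightarrow0 .$$
By Lemma 1, $U$ is generic w.h.p. Together with Appendix B.3, this proves Theorem 1. ∎
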